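\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}

\title{Nearly Tight Bounds on Moreau Stationarity Along the Iterates for Weakly Convex Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{13.5cm}{\small
\textbf{Abstract.}
Zhang, Liu, Xiao and Zhang analyze their method for weakly convex stochastic programming through the squared gradient norm of the Moreau envelope of the Lagrangian. They average it over all $T$ points at which a sample is evaluated, take an envelope parameter $\alpha$ of order $T^{1/4}$, and obtain the rate ${\cal O}(T^{-1/4})$. We show that the best dimension-free exponent for this criterion is $7/16$. For $1\le\alpha\le(T/\log T)^{2/3}$, every randomized first-order method incurs an average of order at least $\alpha^{1/4}/\sqrt{T\log T}$ on some noiseless problem of dimension polynomial in $T$. Conversely, for $\alpha$ between a constant and $T^{2/3}$, an accelerated proximal penalty method that uses each sample at no more than two points attains ${\cal O}(\alpha^{1/4}/\sqrt T)$ in expectation. For $\alpha$ of order $T^{1/4}$, it also keeps the positive part of the constraints and the absolute complementarity error at ${\cal O}(T^{-1/4})$ on average. The upper bounds assume a bounded domain, weakly convex sample functions, bounded sample gradients and constraint values, and a Slater margin that dominates the negative curvature of the constraints.
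\\[10pt]
\textbf{Key words.} stochastic approximation, weak convexity, Moreau envelope of the Lagrangian, lower bound, constraint violation.}
\end{center}

\section{Introduction}\label{Sec1}

This paper concerns the limits of first-order methods for the stochastic program
\begin{equation}\label{eq:P}
\begin{array}{rl}
\displaystyle\min_{x\in X_0} & f(x)=\E[F(x,\xi)]\\[4pt]
{\rm s.t.} & g_i(x)=\E[G_i(x,\xi)]\le0,\quad i=1,\ldots,p.
\end{array}
\end{equation}
The set $X_0\subset\R^n$ is compact and convex. The functions $F(\cdot,\xi)$ and $G_i(\cdot,\xi)$ are differentiable and weakly convex on an open convex set ${\cal O}_0\supset X_0$, and no Lipschitz constant for their gradients is assumed. For $\lambda\in\R^p_+$ let $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ and
$$
\phi^\lambda_{1/\alpha}(x)=\min_{y\in X_0}\Big\{L(y,\lambda)+\frac\alpha2\|y-x\|^2\Big\},\qquad
s_\alpha(x,\lambda)=\|\nabla\phi^\lambda_{1/\alpha}(x)\|,
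$$
with $s_\alpha=+\infty$ where the gradient does not exist. If $\alpha$ exceeds the weak convexity modulus of $L(\cdot,\lambda)$, the minimizer $y$, called the proximal point, is unique and $s_\alpha(x,\lambda)=\alpha\|x-y\|$. Thus $s_\alpha(x,\lambda)\le\varepsilon$ places $x$ within $\varepsilon/\alpha$ of an $\varepsilon$-stationary point of the Lagrangian.

Stochastic approximation with expectation constraints was studied by Yu, Neely and Wei \cite{Yu2017} for convex problems and by Boob, Deng and Lan \cite{Boob2023} for nonconvex ones, among others. Without such constraints, and for fixed $\alpha$, Davis and Drusvyatskiy \cite{Davis2019} proved the rate ${\cal O}(T^{-1/2})$ for $s_\alpha^2$. Zhang, Liu, Xiao and Zhang \cite{Zhang2026} proposed the method PMQSopt for Problem (\ref{eq:P}). Their Theorem 3.2 gives the bound ${\cal O}(T^{-1/4})$ for the signed averages of $\E g_i(x^t)$ and $-\E\langle\lambda^t,g(x^t)\rangle$, and for
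\begin{equation}\label{eq:S}
{\cal S}_\alpha=\frac1T\sum_{t=1}^T\E\, s_\alpha(x^t,\lambda^t)^2
\end{equation}
with $\alpha=\beta T^{1/4}$, where $\beta$ is a constant. Tang, Wang and Zhang \cite{Tang2026} obtain the same orders with equality constraints. The guarantee of \cite{Zhang2026} has two notable features: the average runs over every point at which a sample is evaluated, and $\alpha$ grows with $T$.

The lower bounds known to us do not capture these features. Arjevani et al.\ \cite{Arjevani2023} proved that smooth stochastic problems require $\Omega(\varepsilon^{-4})$ evaluations. Li and Pan \cite{LiPan2026} proved the same bound for randomized methods on noiseless weakly convex functions, with $\alpha$ equal to twice the modulus. Both results concern a single output and correspond to the order $T^{-1/2}$. Sums of squared gradient norms along a trajectory were studied by Hazan, Singh and Zhang \cite{Hazan2017}, but for smooth losses chosen by an adversary.

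Our goal is to find the best exponent for (\ref{eq:S}). A \emph{first-order method with budget $T$} knows $X_0$ and the problem constants, and may be randomized. At step $t=1,\ldots,T$ it selects a point $x^t\in X_0$ and a new or previously used sample $\xi$. It then observes the values and gradients of $F(\cdot,\xi)$ and $G_i(\cdot,\xi)$ at $x^t$. It attaches a multiplier $\lambda^t\ge0$ to each $x^t$, at that step or later. PMQSopt started in $X_0$ is such a method. We measure its errors by (\ref{eq:S}) and by
$$
{\cal V}=\frac1T\sum_{t=1}^T\E\,{\rm viol}(x^t,\lambda^t),\qquad
{\rm viol}(x,\lambda)=\|[g(x)]_+\|+|\langle\lambda,g(x)\rangle|.
$$
The quantity ${\cal V}$ dominates both signed averages of \cite{Zhang2026}.

To show that our lower bound is nearly attained, we use the following routine. Here ${\cal B}=\{\lambda\in\R^p_+:\|\lambda\|\le\Lambda\}$ and $\bar y_k=\Pi_{X_0}(y_k)$. The numbers $\Lambda$, $\rho$ and $\sigma$ are specified in Sections \ref{Sec4} and \ref{Sec5}.

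\medskip\noindent
{\bf One stage of APPopt}: an accelerated proximal penalty method
\begin{description}
\item[Step 0] Input a state $(u_0,y_0,v_0)\in X_0\times\R^n\times\R^p$, integers $b,K\ge1$, and $\theta\in(0,1]$, $a\in[0,1]$. Put $\tau=\alpha b/8$, $q=(\tau+\alpha)/(\tau+\rho)$ and $k:=0$.
\item[Step 1] (Block $k$.) Put $\lambda_k=\Pi_{\cal B}(\sigma v_k)$ and $x_0=\bar y_k$. For $i=0,\ldots,b-1$, compute with a new sample $\xi$
$$
\zeta_i=\nabla_x\big[F(x_i,\xi)+\langle\lambda_k,G(x_i,\xi)\rangle\big],\qquad
x_{i+1}=\Pi_{X_0}\Big(\frac{\alpha y_k+\tau x_i-\zeta_i}{\alpha+\tau}\Big).
$$
\item[Step 2] Put $y_k^+=x_b$ and
$$
u_{k+1}=\frac{\sum_{i=1}^bq^ix_i}{\sum_{i=1}^bq^i},\qquad y_{k+1}=u_{k+1}+(1-\theta)(y_k^+-u_k).
$$
Stop if $k=K-1$.
\item[Step 3] With new samples $\xi_1,\ldots,\xi_b$, put
$$
v_{k+1}=(1-a)v_k+\frac1b\sum_{l=1}^b\big[G(\bar y_{k+1},\xi_l)-(1-a)G(\bar y_k,\xi_l)\big].
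$$
Put $k:=k+1$ and return to Step 1.
\end{description}
Every evaluation at a point of block $k$, including the evaluations at $\bar y_k$ in Step 3, is counted and receives the multiplier $\lambda_k$. APPopt runs one stage with momentum ($\theta<1$). It then runs one stage without momentum from a randomly chosen state of the first.

Under the boundedness, weak convexity and Slater assumptions (A1)--(A7) of Section \ref{Sec2}, we prove the following.
\begin{itemize}
\item[(a)] For $T\ge2$ and $\alpha\ge1$, every first-order method satisfies
$$
{\cal S}_\alpha\ge c\min\Big\{\frac{\alpha^{1/4}}{\sqrt{T\log T}},\ \frac1{T^{1/3}(\log T)^{2/3}}\Big\}
$$
on some noiseless problem of dimension polynomial in $T$, whatever multipliers it uses (Theorem \ref{th:lower}).
\item[(b)] For $\alpha_0\le\alpha\le T^{2/3}$, where $\alpha_0$ is a constant, APPopt achieves ${\cal S}_\alpha={\cal O}(\alpha^{1/4}T^{-1/2})$ and ${\cal V}={\cal O}(\alpha^{-1}+\alpha^{1/6}T^{-1/3})$ in every dimension (Theorem \ref{th:upper}).
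\item[(c)] For $\alpha=\beta T^{1/4}$, the stationarity exponent $1/4$ of \cite{Zhang2026} can therefore be raised to $7/16$ and no further. This is possible with ${\cal V}={\cal O}(T^{-1/4})$ (Corollary \ref{cor:main}).
\end{itemize}
No lower bound for a single output can give (c), because the rate $T^{-1/2}$ becomes attainable once exploratory evaluations are left out of the average (Remark \ref{rem:sep}).

The lower bound starts from a smooth chain of the type used by Carmon et al.\ \cite{Carmon2021} and Zhou and Gu \cite{Zhou2019}. With $M$ links, it keeps the squared gradient above the order $\sqrt\alpha/M$ until the last link is reached. We hide each link in many coordinates, using tilted maxima as in \cite{Nemirovski1994,LiPan2026} and a random rotation as in \cite{Woodworth2016}. The new ingredient is that one evaluation uncovers a number of coordinates controlled by its own value of $s_\alpha^2$. Each link then costs about $1/\log T$ in $\sum_ts_\alpha^2$, whether it is crossed quickly or slowly. This can be viewed as a noiseless, multiscale counterpart of the probabilistic zero-chains of \cite{Arjevani2023}. APPopt combines accelerated proximal steps \cite{Guler1992}, an inner loop in the style of gradient sliding \cite{Lan2016}, and the recursive estimator of \cite{Cutkosky2019}. As in \cite{Mai2020}, its analysis evaluates an envelope at an extrapolated point.

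Section \ref{Sec2} states the assumptions and constructs the hard instance, and Section \ref{Sec3} derives the lower bound. Sections \ref{Sec4} and \ref{Sec5} analyze APPopt, with auxiliary notation independent of that of Sections \ref{Sec2} and \ref{Sec3}. Section \ref{Sec6} lists what remains open.

\section{Properties of the Hard Instance}\label{Sec2}

Fix $p$ and positive constants $D_0,\nu_g,\kappa_f,\kappa_g,\epsilon_0,L_0,\ldots,L_p$. Let ${\cal P}$ be the class of problems (\ref{eq:P}), in any dimension, with the following properties.
\begin{description}
\item[(A1)] Independent copies of $\xi$ can be drawn.
\item[(A2)] The diameter of $X_0$ is at most $D_0$.
\item[(A3)] $\|G(x,\xi)\|\le\nu_g$ for all $x\in{\cal O}_0$ and all $\xi$.
\item[(A4)] $\|\nabla_xF(x,\xi)\|\le\kappa_f$ and $\|\nabla_xG_i(x,\xi)\|\le\kappa_g$ for all $x\in{\cal O}_0$, $\xi$ and $i$.
\item[(A5)] Some $\widehat x\in X_0$ satisfies $g_i(\widehat x)\le-\epsilon_0$ for all $i$.
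\item[(A6)] $F(\cdot,\xi)+\frac{L_0}2\|\cdot\|^2$ and $G_i(\cdot,\xi)+\frac{L_i}2\|\cdot\|^2$ are convex on ${\cal O}_0$ for all $\xi$ and $i$.
\item[(A7)] $L_iD_0^2\le\epsilon_0$ for $i=1,\ldots,p$.
\end{description}
We assume that ${\cal P}$ is nonempty, so that $\sqrt p\,\epsilon_0\le\nu_g$. The letters $c$ and $C$ denote positive numbers that depend only on the constants of ${\cal P}$ and may change from line to line.

\begin{remark}
{\rm Assumptions (A1)--(A6) are those of \cite{Zhang2026}. Assumption (A7) follows from the condition $\sqrt p\,\kappa_\Sigma D_0^2\le\epsilon_0$ of \cite[Lemma 2.5]{Zhang2026}, which is applied there with $\kappa_\Sigma>\max_{i\ge1}L_i$. Theorem 3.2 of that paper prints the condition without $D_0^2$, but rests on that lemma. We use (A7) only to bound ${\cal V}$.}
\end{remark}

Fix integers $N\ge32$ and $M\ge8$, and a power of two $m\ge2$. Put
$$
d=Mm,\qquad \ell=\frac1{16\sqrt M},\qquad \vartheta=1-\frac1{N^2},\qquad \eta=\Big(1+\frac12\log_2m\Big)^{-1/2},
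$$
$$
\varepsilon=\frac{\ell\sqrt N}{20},\qquad \mu=\frac{\varepsilon^2}{100N^2},\qquad \gamma=\frac\mu{325d}.
$$
Throughout the construction we assume
\begin{equation}\label{eq:cap}
N\ell\le\eta.
\end{equation}
In particular $\varepsilon\le1$ and $N^2\mu\le1/100$. For $1\le i\le m$, let $\pi(i)$ be the largest power of two dividing $i$, and let $w_i=\eta\sqrt{\pi(i)/m}$. Note that $w_m=\eta$.

\begin{lemma}\label{lem:weights}
One has $\sum_{i\le m}w_i^2=1$ and $\sum_{i<m/2}w_i^2\le1/2$. For every integer $0\le k<m$ and every $\tau\in[0,\eta]$, there is $i\in(k,m]$ with $w_i\ge\tau$ and $i-k\le1+2m\tau^2/\eta^2$.
\end{lemma}
{\bf Proof}. Each power of two below $m$ contributes $m/2$ to $\sum_i\pi(i)$, and $m$ contributes $m$. This gives the first claim. The second follows from $\pi(i)=\pi(i+m/2)$ for $i<m/2$. For the third, let $P\ge1$ be the least power of two with $P\ge m\tau^2/\eta^2$, and take the first multiple of $P$ after $k$. \hfill$\Box$

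\medskip
We split $\{1,\ldots,d\}$ into $M$ consecutive \emph{layers} of length $m$. Define $U:\R^M\to\R^d$ by $(Ua)_{(j-1)m+i}=w_ia_j$, so that $U^TU=I$. For $z\in\R^d$, let $z_{\le i}$ be $z$ with the coordinates after $i$ set to zero.

Let $\chi(0)=0$ and $\chi'(t)=\min\{N^2[t]_+,\eta\}$. With the convention $a_0=\ell$, define
$$
H(a)=\sum_{j=1}^M\chi(a_{j-1}-a_j)+4\,{\rm dist}^2(a,[0,\ell]^M),\qquad
\omega(r)=\max_{\|y\|\le64}\Big\{\langle y,r\rangle-\frac{\|y\|^2}{2N^2}\Big\}.
$$
The function $H$ is convex, nonnegative and coercive. Moreover $H(0)\le1/16$, and $\nabla H$ is $(4N^2+8)$-Lipschitz. The Huber function $\omega$ increases with $\|r\|$, its gradient is the projection of $N^2r$ onto the ball of radius $64$, and
\begin{equation}\label{eq:huber}
\tfrac12\min\{N^2\|r\|^2,64\|r\|\}\le\omega(r)\le64\|r\|.
\end{equation}
We introduce a smooth model and $d$ nonsmooth pieces:
\begin{align*}
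&J(a;z)=H(a)+\omega(z-\vartheta Ua),\qquad \bar h(z)=\min_aJ(a;z),\qquad e(z)=\|\nabla\bar h(z)-z\|,\\
&h_i(z)=\min_a\big\{H(a)+\omega\big((z-\vartheta Ua)_{\le i}\big)+|z_i-(Ua)_i|\big\},\qquad i=1,\ldots,d.
\end{align*}
Each $h_i$ is convex and $65$-Lipschitz, and depends only on $z_{\le i}$. Let $\varrho$ be a smooth probability density supported in the ball of radius $\gamma$ about $0\in\R^d$. For $1\le l\le d$ put
$$
h^{[l]}=\varrho*\max_{i\le l}(h_i-260\gamma i),\qquad
\Psi^{[l]}(z)=h^{[l]}(z)-\frac12\sum_{i\le l}[\,|z_i|-\gamma\,]_+^2 .
$$
These functions depend only on $z_{\le l}$. We write $h=h^{[d]}$, and the hard function is $\Psi=\Psi^{[d]}$. It is continuously differentiable and $1$-weakly convex, and
\begin{equation}\label{eq:gradPsi}
\|\nabla\Psi(z)\|\le65+\|z\|,\qquad \|\nabla\Psi(z)-(\nabla h(z)-z)\|\le\sqrt d\,\gamma\le\mu.
\end{equation}
Since $|h-\max_ih_i|\le325d\gamma=\mu$ and $h_d\ge\bar h$, we have for all $z$ and $a$
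\begin{equation}\label{eq:sandwich}
h(z)\ge\bar h(z)-\mu,\qquad h(Ua)\le H(a)+\omega(Ua/N^2)+\mu.
\end{equation}

\begin{lemma}\label{lem:model}
The function $e$ is well defined and $2N^2$-Lipschitz. Let $\|z\|\le1$ and let $a$ minimize $J(\cdot\,;z)$. Then $e(z)\le(N^2-1)\|z-Ua\|$. If $e(z)\le1$, then
\begin{equation}\label{eq:model}
e(z)=(N^2-1)\|z-Ua\|\ge\|\nabla H(a)-\vartheta a\|.
\end{equation}
\end{lemma}
{\bf Proof}. For any $z$ and any minimizer $a$, put $r=z-\vartheta Ua$. The convex function $\bar h$ is touched from above at $z$ by the $N^2$-smooth function $J(a;\cdot)$. Hence $\nabla\bar h(z)=\nabla\omega(r)$, and $\nabla\bar h$ is $N^2$-Lipschitz.

Now let $\|z\|\le1$. The projection onto the ball of radius $64$ fixes $z$, so
$$
e(z)\le\|N^2r-z\|=(N^2-1)\|z-Ua\|.
$$
If $e(z)\le1$, then $\|\nabla\omega(r)\|\le2$. Thus $\nabla\omega(r)=N^2r$ and equality holds. In this case the optimality condition $\nabla H(a)=\vartheta N^2U^Tr$ reads $\nabla H(a)-\vartheta a=(N^2-1)U^T(z-Ua)$. \hfill$\Box$

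\medskip
The next lemma shows that $e$ cannot be small before the last layer is reached.

\begin{lemma}\label{lem:chain}
If $\|z\|\le1$ and $z$ vanishes on the last layer, then $e(z)\ge\varepsilon$.
\end{lemma}
{\bf Proof}. Suppose that $e(z)<\varepsilon$, and let $a$ minimize $J(\cdot\,;z)$. By (\ref{eq:model}), $\|\nabla H(a)-\vartheta a\|<\varepsilon$ and $|a_M|\le\|z-Ua\|\le\ell/2$. Let $j_0\in\{0,\ldots,M-1\}$ be the last index with $a_{j_0}\ge\ell$. Put $t_j=\chi'(a_{j-1}-a_j)\ge0$ for $j\le M$, and $t_{M+1}=0$. For $j>j_0$,
$$
\partial_jH(a)-\vartheta a_j=t_{j+1}-t_j-\vartheta a_j-8[-a_j]_+\le t_{j+1}-t_j-\tfrac12|a_j|.
$$
Summing and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:tension}
\frac12\sum_{i=j}^{j+k-1}|a_i|\le t_{j+k}-t_j+\sqrt k\,\varepsilon\qquad(j_0<j<j+k\le M+1).
\end{equation}

Let $t^*=t_j$ be the largest of $t_{j_0+1},\ldots,t_M$, and suppose that $t^*>4\sqrt N\varepsilon$. By (\ref{eq:tension}), $t_{j+k}>t^*/2$ whenever $k\le4N$ and $j+k\le M+1$. Since $t_{M+1}=0$, it follows that $j+4N\le M$. It also follows that $a_{i-1}-a_i\ge t^*/(2N^2)$ for $j\le i\le j+4N$. Hence $|a_i|+|a_{i+2N}|\ge t^*/N$ for $j\le i<j+2N$. Now (\ref{eq:tension}) with $k=4N$ gives $t^*\le2\sqrt N\varepsilon$, a contradiction.

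Therefore $t^*\le4\sqrt N\varepsilon=N\ell/5$, which is less than $\eta$ by (\ref{eq:cap}). So $a_{i-1}-a_i\le\ell/(5N)$ for $i>j_0$, and $a_{j_0+k}\ge4\ell/5$ whenever $k\le N$ and $j_0+k\le M$. As $a_M\le\ell/2$, we have $j_0+N<M$. Then (\ref{eq:tension}) with $j=j_0+1$ and $k=N$ gives
$$
\tfrac25N\ell\le t^*+\sqrt N\varepsilon\le\tfrac14N\ell,
$$
which is impossible. \hfill$\Box$

\medskip
We now bound the number of coordinates that one evaluation can uncover.

\begin{lemma}\label{lem:hide}
Let $k=(j-1)m+k'\le d-2m$ with $0\le k'<m/2$. Let $z=z_{\le k}$ and $\|z\|\le1$. Let $k^+$ be the smallest maximizer of $i\mapsto h_i(z)$ over $k<i\le d$. Then
\begin{equation}\label{eq:progress}
k^+-k\le1+162\,m\eta^{-2}\min\{e(z),1\}^2 .
\end{equation}
Moreover, for every $l\ge k^+$, $\Psi=\Psi^{[l]}$ on the open ball of radius $\gamma$ about $z$.
\end{lemma}
{\bf Proof}. Write $J=J(\cdot\,;z)$, and let $a^0$ minimize $J$ subject to $a_j=\cdots=a_M=0$. The vectors $z$, $Ua^0$ and $\nabla\omega(z-\vartheta Ua^0)$ vanish after coordinate $k$. Hence $\partial_lJ(a^0)=0$ for $l>j$. By optimality, the same holds for $l<j$. Put $\tau=\|\nabla J(a^0)\|=|\partial_jJ(a^0)|$.

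Let $i>k$. Taking $a=a^0$ in the definition of $h_i$ gives $h_i(z)\le J(a^0)$. The convex function $a\mapsto H(a)+\omega((z-\vartheta Ua)_{\le i})$ has the same value and gradient as $J$ at $a^0$. So, if $i=(j-1)m+i'$ lies in layer $j$ and $w_{i'}\ge\tau$, then
$$
h_i(z)\ge\min_a\{J(a^0)-\tau|a_j|+w_{i'}|a_j|\}=J(a^0).
$$
Such an index $i$ therefore maximizes $h_i(z)$ over $i>k$.

So far we have used only that $z=z_{\le k}$ and $k<d$. When $k'=0$, we have $\tau=\chi'(a^0_{j-1})\le\eta=w_m$, so the last index of layer $j$ is a maximizer. Applying this with $jm$ in place of $k$ shows that $(j+1)m$ maximizes $h_i(z)$ over $i>jm$. Hence $k^+-k\le2m$ in all cases. This proves (\ref{eq:progress}) when $e(z)>\eta/9$.

Now let $e(z)\le\eta/9$, and let $a$ minimize $J$ over $\R^M$. Since $k'<m/2$, Lemma \ref{lem:weights} gives $\sum_{l\ge j}a_l^2\le2\|z-Ua\|^2$. The gradient of $J$ is $6N^2$-Lipschitz. Comparing $a^0$ with $(a_1,\ldots,a_{j-1},0,\ldots,0)$ and using (\ref{eq:model}), we obtain
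$$
\tau^2\le12N^2\big(J(a^0)-J(a)\big)\le36N^4\sum_{l\ge j}a_l^2\le72N^4\|z-Ua\|^2\le81e(z)^2\le\eta^2 .
$$
The last claim of Lemma \ref{lem:weights} now yields (\ref{eq:progress}).

Finally, let $i>k^+$. Within distance $2\gamma$ of $z$ we have $h_i\le h_{k^+}+260\gamma$, so the $i$th term can be dropped from the tilted maximum there. Within distance $\gamma$ of $z$, the $i$th concave term of $\Psi$ vanishes. This proves the last assertion. \hfill$\Box$

\medskip
It remains to compare $e$ with the Moreau gradient. Let $\mathbb B$ be the unit ball of $\R^n$, with indicator function $\delta_{\mathbb B}$. For $W\in\R^{n\times d}$ with $W^TW=I$, put $\varphi^W(x)=\Psi(W^Tx)+\delta_{\mathbb B}(x)$, and let $\varphi^W_{1/\alpha}$ be its Moreau envelope.

\begin{lemma}\label{lem:compare}
Let $\alpha\ge N^2$, $x\in\mathbb B$ and $s=\|\nabla\varphi^W_{1/\alpha}(x)\|$. Then
$$
\min\{e(W^Tx),1\}\le10s+4N\sqrt\mu .
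$$
\end{lemma}
{\bf Proof}. Let $x'$ be the proximal point of $x$. Put $z=W^Tx'$ and $\zeta=\nabla h(z)-z$. Let $a$ minimize $J(\cdot\,;z)$, and put $r=z-\vartheta Ua$ and $v=z-Ua$. By the optimality of $x'$ and (\ref{eq:gradPsi}), there is $\nu\ge0$, equal to zero unless $\|x'\|=1$, such that
$$
\|\zeta\|^2+2\nu\langle\zeta,z\rangle+\nu^2=\|W\zeta+\nu x'\|^2\le(s+\mu)^2 .
$$

We first show that $\|\zeta\|\le2(s+\mu)$. If $\|z\|\le1/2$, the left side above is at least $\frac34\|\zeta\|^2$, which suffices. Let $\|z\|>1/2$. If $\|r\|\ge1/16$, then $\omega(r)\ge2$ by (\ref{eq:huber}). Otherwise ${\rm dist}(a,[0,\ell]^M)\ge\|z\|-1/8\ge\frac34\|z\|$. In both cases $\bar h(z)\ge2\|z\|^2$. Convexity and (\ref{eq:sandwich}) give
$$
\langle\zeta,z\rangle\ge h(z)-h(0)-\|z\|^2\ge\|z\|^2-\tfrac1{16}-2\mu\ge0,
$$
and the bound follows again.

If $\|\zeta\|>1$, this bound already proves the lemma, so assume $\|\zeta\|\le1$. From $\omega(r)\le J(0;z)\le65$ we get $\|r\|\le65/32$. Hence $\|a\|\le4$ and $\|v\|\le5$. By convexity, $h(Ua)\ge h(z)-\langle\zeta+z,v\rangle$, so (\ref{eq:sandwich}) gives
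$$
\omega(r)-\omega(Ua/N^2)\le\langle\zeta+z,v\rangle+2\mu .
$$
Next note that $r=v+Ua/N^2$ and $\omega(Ua/N^2)=\|a\|^2/(2N^2)$. Restricting the maximum that defines $\omega(r)$ to $y=Ua+y'$ with $\|y'\|\le60$, we find
$$
\omega(r)-\omega(Ua/N^2)\ge\langle Ua,v\rangle+\tfrac12\min\{N^2\|v\|^2,60\|v\|\}.
$$
The two inequalities combine to
$$
\tfrac12\min\{N^2\|v\|^2,60\|v\|\}\le\|\zeta\|\|v\|+\|v\|^2+2\mu .
$$
If $N^2\|v\|\ge60$, this yields $30\|v\|\le6\|v\|+2\mu$, contrary to $N^2\mu\le1/100$. Hence $\frac14N^2\|v\|^2\le\|\zeta\|\|v\|+2\mu$. By Lemma \ref{lem:model},
$$
e(z)\le N^2\|v\|\le4\|\zeta\|+3N\sqrt\mu\le8s+4N\sqrt\mu .
$$
The claim follows because $\|W^Tx-z\|\le s/N^2$ and $e$ is $2N^2$-Lipschitz. \hfill$\Box$

\section{Lower Bounds for First-Order Methods}\label{Sec3}

We first hide the coordinates of $\Psi$ by a random rotation, and then choose the parameters.

\begin{proposition}\label{prop:rotation}
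Assume (\ref{eq:cap}), $m\ge T$, $\alpha\ge N^2$ and $n\ge d+2Td/\gamma^2$. Let $W$ be uniformly distributed among the $n\times d$ matrices with orthonormal columns. Let a randomized method choose $x^1,\ldots,x^T\in\mathbb B$, observing the value and gradient of $\Psi(W^T\cdot)$ at each point. Then, with probability at least $1/2$,
$$
\sum_{t=1}^T\|\nabla\varphi^W_{1/\alpha}(x^t)\|^2\ge\frac1{400}\min\Big\{T\varepsilon^2,\frac{\eta^2M}{648}\Big\}.
$$
\end{proposition}
{\bf Proof}. We simulate the method with the same random seed and modified answers, starting from $k_0=0$. Given the query $x^t$, put $z^t=(W^Tx^t)_{\le k_{t-1}}$. Let $k_t^+$ be the index that Lemma \ref{lem:hide} assigns to $k_{t-1}$ and $z^t$. If the remainder of $k_t^+$ modulo $m$ is less than $m/2$, put $k_t=k_t^+$. Otherwise let $k_t$ be the next multiple of $m$. Answer the query with $\Psi^{[k_t]}(W^T\cdot)$. The simulation ends at the first step $T'$ such that $T'=T$ or $k_{T'}>d-2m$.

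By induction on $t$, the event $\{T'\ge t,\ k_{t-1}=k\}$ and the value of $x^t$ on this event are determined by the seed and the first $k$ columns of $W$. Given these, each later column is uniform on the unit sphere of a subspace of dimension $n-k$. Hence
$$
\E\big[{\bf 1}_{\{t\le T'\}}\|W^Tx^t-z^t\|^2\big]\le\frac d{n-d}\le\frac{\gamma^2}{2T}.
$$
By Markov's inequality, with probability at least $1/2$ we have $\|W^Tx^t-z^t\|<\gamma$ for all $t\le T'$. On this event, Lemma \ref{lem:hide} shows that every simulated answer is the true one. So $x^1,\ldots,x^{T'}$ are the true queries. We work on this event.

Put $e_t=\min\{e(z^t),1\}$ and $s_t=\|\nabla\varphi^W_{1/\alpha}(x^t)\|$ for $t\le T'$. Lemmas \ref{lem:model}, \ref{lem:chain} and \ref{lem:compare} give
$$
\varepsilon\le e_t\le10s_t+4N\sqrt\mu+2N^2\gamma\le10s_t+\varepsilon/2,
$$
so $e_t\le20s_t$. If $T'=T$, then $\sum_te_t^2\ge T\varepsilon^2$ and we are done.

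Otherwise $k_{T'}>(M-2)m$. Rounding skips only indices in the second half of a layer. Therefore (\ref{eq:progress}) gives
$$
\frac{(M-2)m}2\le\sum_{t\le T'}(k_t^+-k_{t-1})\le T+162\,m\eta^{-2}\sum_{t\le T'}e_t^2 .
$$
As $T\le m$ and $M\ge8$, we conclude that $\sum_te_t^2\ge\eta^2M/648$. \hfill$\Box$

\begin{theorem}\label{th:lower}
Let $T\ge2$ and $\alpha\ge1$. For every first-order method with budget $T$ there is a problem in ${\cal P}$ on which
\begin{equation}\label{eq:lower}
{\cal S}_\alpha\ge c\min\Big\{\frac{\alpha^{1/4}}{\sqrt{T\log T}},\ \frac1{T^{1/3}(\log T)^{2/3}}\Big\}.
\end{equation}
With probability at least $1/2$, the average $\frac1T\sum_ts_\alpha(x^t,\lambda^t)^2$ obeys the same bound. The functions of this problem do not depend on $\xi$, and its dimension is at most a fixed polynomial in $T$.
\end{theorem}
{\bf Proof}. Let $m$ be the power of two in $[T,2T)$. Then $\eta^{-2}\le C\log T$ and $\eta^2T\ge1$. Choose
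$$
N=\big\lfloor32\min\{\sqrt\alpha,(\eta^2T)^{1/3}\}\big\rfloor\ge32,\qquad M=\big\lceil\sqrt{TN}/\eta\big\rceil\ge8 .
$$
Since $N^3\le2^{15}\eta^2T$, we have $N^2\le256\eta\sqrt{TN}\le256\eta^2M$, which is (\ref{eq:cap}). The dimension $n=\lceil d+2Td/\gamma^2\rceil$ is bounded by a polynomial in $T$.

Put $R=D_0/2$ and $\kappa=\min\{2^{-10},L_0,\kappa_f/(67R)\}$. Let $X_0=R\,\mathbb B$, let ${\cal O}_0$ be the open ball of radius $2R$, and define
$$
F(x,\xi)=\kappa R^2\Psi(W^Tx/R),\qquad G_i(x,\xi)=-\epsilon_0 .
$$
This problem belongs to ${\cal P}$ by (\ref{eq:gradPsi}) and the $1$-weak convexity of $\Psi$. For every $\lambda$,
$$
s_\alpha(x,\lambda)=\kappa R\,\|\nabla\varphi^W_{\kappa/\alpha}(x/R)\| .
$$
Since $\alpha/\kappa\ge N^2$, Proposition \ref{prop:rotation} applies with $\alpha/\kappa$ in place of $\alpha$. By averaging, there is a fixed $W$ for which, with probability at least $1/2$,
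$$
\sum_{t=1}^Ts_\alpha(x^t,\lambda^t)^2\ge c\min\{TN/M,\ \eta^2M\}\ge c\,\eta\sqrt{TN}.
$$
Dividing by $T$ and inserting $N$ and $\eta$ proves both assertions. \hfill$\Box$

\section{Properties of APPopt}\label{Sec4}

Consider a problem in ${\cal P}$, and put
$$
\Lambda=\frac{2+2\kappa_fD_0+L_0D_0^2}{\epsilon_0},\qquad \rho=L_0+\Lambda\sum_{i=1}^pL_i,\qquad \kappa=\kappa_f+\sqrt p\,\Lambda\kappa_g,
$$
$$
\alpha_0=\max\{10^4,128\rho,\rho^{-2}\},\qquad c_1=\min\Big\{1,\frac1{32p\kappa_g^2},\frac{\sqrt\rho}{16p\kappa_g^2}\Big\}.
$$
For $\lambda\in{\cal B}$, every sample Lagrangian is $\rho$-weakly convex and $\kappa$-Lipschitz. In this section $\alpha\ge\alpha_0$ and $0<\sigma\le c_1\alpha$. Then $s_\alpha\le2\kappa$ on $X_0\times{\cal B}$, and the proximal map is Lipschitz with constant $\alpha/(\alpha-\rho)\le2$. Bernoulli's inequality gives $q^b-1\ge b(\alpha-\rho)/(\tau+\rho)\ge4$, so
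\begin{equation}\label{eq:A}
A:=\frac{(\alpha-\rho)q^b}{q^b-1}\in[0.9\alpha,\,1.25\alpha].
\end{equation}

The first lemma describes one block. In it, expectations are conditional on the past of the block, and we write $y,\lambda,u^+,y^+$ for $y_k,\lambda_k,u_{k+1},y_k^+$.

\begin{lemma}\label{lem:block}
For every $w\in X_0$,
\begin{equation}\label{eq:block}
\E\Big[L(u^+,\lambda)+\frac\alpha2\|u^+-y\|^2+\frac A2\|w-y^+\|^2\Big]\le L(w,\lambda)+\frac{A+\rho}2\|w-y\|^2+\frac C{\alpha b}.
\end{equation}
For $0\le i\le b$, one has $\|x_i-x_0\|\le\kappa/\alpha$ and
\begin{equation}\label{eq:cost}
\alpha^2\E\|x_i-y\|^2+\E\,s_\alpha(x_i,\lambda)^2\le C\Big(\alpha^2\E\|u^+-y\|^2+\frac1b\Big).
\end{equation}
\end{lemma}
{\bf Proof}. The point $x_{i+1}$ minimizes $\langle\zeta_i,\cdot\rangle+\frac\alpha2\|\cdot-y\|^2+\frac\tau2\|\cdot-x_i\|^2$ over $X_0$. Hence
\begin{align*}
&\langle\zeta_i,x_{i+1}-w\rangle+\frac\alpha2\|x_{i+1}-y\|^2+\frac\tau2\|x_{i+1}-x_i\|^2\\
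&\qquad\le\frac\alpha2\|w-y\|^2+\frac\tau2\|w-x_i\|^2-\frac{\tau+\alpha}2\|w-x_{i+1}\|^2 .
\end{align*}
Weak convexity and the Lipschitz bound give
$$
\E\langle\zeta_i,x_{i+1}-w\rangle\ge\E\Big[L(x_{i+1},\lambda)-L(w,\lambda)-\frac\rho2\|w-x_i\|^2-2\kappa\|x_{i+1}-x_i\|\Big].
$$
Let $Q=L(\cdot,\lambda)+\frac\alpha2\|\cdot-y\|^2$, which is $(\alpha-\rho)$-strongly convex. Then
\begin{equation}\label{eq:onestep}
\E Q(x_{i+1})\le Q(w)+\frac{\tau+\rho}2\E\|w-x_i\|^2-\frac{\tau+\alpha}2\E\|w-x_{i+1}\|^2+\frac{2\kappa^2}\tau .
\end{equation}
Average these inequalities with weights proportional to $q^i$. The distances telescope and $\|w-x_0\|\le\|w-y\|$, so
\begin{equation}\label{eq:summed}
\E Q(u^+)\le Q(w)+\frac{\alpha-\rho}{2(q^b-1)}\|w-y\|^2-\frac A2\E\|w-y^+\|^2+\frac{2\kappa^2}\tau .
\end{equation}
This is (\ref{eq:block}), because $\alpha+(\alpha-\rho)/(q^b-1)=A+\rho$.

Let $y'$ be the proximal point of $y$, that is, the minimizer of $Q$ over $X_0$. With $w=y'$, inequalities (\ref{eq:onestep}) and (\ref{eq:summed}) give
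$$
\E\|x_i-y'\|^2\le\|y-y'\|^2+\frac C{\alpha^2b},\qquad \E\|u^+-y'\|^2\le\frac14\|y-y'\|^2+\frac C{\alpha^2b}.
$$
Since $\|y-y'\|^2\le2\|u^+-y\|^2+2\|u^+-y'\|^2$, the second bound yields
$$
\|y-y'\|^2\le4\E\|u^+-y\|^2+\frac C{\alpha^2b}.
$$
Now (\ref{eq:cost}) follows from the first bound and $s_\alpha(x_i,\lambda)\le\alpha\|x_i-y'\|+2\alpha\|x_i-y\|$.

Finally, $x_0$ is the projection of $(\alpha y+\tau x_0)/(\alpha+\tau)$ onto $X_0$. Thus $\|x_{i+1}-x_0\|\le(\tau\|x_i-x_0\|+\kappa)/(\alpha+\tau)$, and $\|x_i-x_0\|\le\kappa/\alpha$ by induction. \hfill$\Box$

\medskip
Define
$$
\psi(v)=\max_{\lambda\in{\cal B}}\Big\{\langle\lambda,v\rangle-\frac{\|\lambda\|^2}{2\sigma}\Big\},\qquad e_k=v_k-g(\bar y_k),\qquad \Phi_k(x)=f(x)+\psi(g(x)+e_k).
$$
The function $\psi$ is convex, nonnegative, $\Lambda$-Lipschitz and $\sigma$-smooth, and $\lambda_k=\nabla\psi(v_k)$. As a maximum of shifted Lagrangians, $\Phi_k$ is $\rho$-weakly convex. For the analysis only, we also define $v_K$ by Step 3. Then $e_{k+1}=(1-a)e_k+\Delta_k$, where $\Delta_k$ has mean zero given everything before Step 3, and
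\begin{equation}\label{eq:noise}
\E\|\Delta_k\|^2\le\frac2b\big(p\kappa_g^2\,\E\|y_{k+1}-y_k\|^2+a^2\nu_g^2\big).
\end{equation}
Put $\omega_k=\Lambda a\,\E\|e_k\|+\frac\sigma2\E\|\Delta_k\|^2$.

\begin{lemma}\label{lem:round}
If $w\in X_0$ is determined by the end of block $k$, then $\E\Phi_{k+1}(w)\le\E\Phi_k(w)+\omega_k$. If $w\in X_0$ is determined before block $k$, then
\begin{equation}\label{eq:round}
\begin{aligned}
&\E\Big[\Phi_{k+1}(u_{k+1})+\frac\alpha4\|u_{k+1}-y_k\|^2+\frac A2\|w-y_k^+\|^2\Big]\\
&\qquad\le\E\Big[\Phi_k(w)+\frac{A+\rho}2\|w-y_k\|^2\Big]+\omega_k+\frac C{\alpha b}.
\end{aligned}
\end{equation}
\end{lemma}
{\bf Proof}. For the first claim, apply the smoothness of $\psi$ to the centered increment $\Delta_k$, and its Lipschitz continuity to the increment $-ae_k$.

For the second, linearize $\psi$ at $v_k$. With $l_k=\psi(v_k)-\langle\lambda_k,g(\bar y_k)\rangle$, we have for $x\in X_0$
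$$
0\le\Phi_k(x)-L(x,\lambda_k)-l_k\le\frac{\sigma p\kappa_g^2}2\|x-\bar y_k\|^2\le\frac\alpha4\|x-y_k\|^2 .
$$
Insert these bounds into (\ref{eq:block}), and apply the first claim to $u_{k+1}$. \hfill$\Box$

\medskip
The next lemma is the only place where the Slater margin enters.

\begin{lemma}\label{lem:viol}
Every point $x_i$ of block $k$ satisfies
$$
{\rm viol}(x_i,\lambda_k)\le C\big(\sigma^{-1}+\|e_k\|+s_\alpha(\bar y_k,\lambda_k)^2\big).
$$
\end{lemma}
{\bf Proof}. If $\|\lambda_k\|<\Lambda$, then $\lambda_k=\sigma[v_k]_+$. Hence $\|[v_k]_+\|\le\Lambda/\sigma$ and $0\le\langle\lambda_k,v_k\rangle\le\Lambda^2/\sigma$. The claim follows from $\|g(x_i)-v_k\|\le\|e_k\|+C/\alpha$.

Now let $\|\lambda_k\|=\Lambda$. Let $y'$ be the proximal point of $\bar y_k$, and put $s=s_\alpha(\bar y_k,\lambda_k)$. The optimality condition at $y'$, together with (A6) and (A7), gives
$$
L(\widehat x,\lambda_k)\ge L(y',\lambda_k)-sD_0-\tfrac12L_0D_0^2-\tfrac12\epsilon_0\|\lambda_k\|_1 .
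$$
By (A5) and the choice of $\Lambda$, this implies $\langle\lambda_k,g(y')\rangle\le sD_0-1$. On the other hand $\langle\lambda_k,v_k\rangle\ge0$, so $\langle\lambda_k,g(y')\rangle\ge-\Lambda\|e_k\|-Cs/\alpha$. Thus $1\le C(\|e_k\|+s)$, and Young's inequality gives $1\le C(\|e_k\|+s^2)$. The claim follows because ${\rm viol}\le(1+\Lambda)\nu_g$ on $X_0\times{\cal B}$. \hfill$\Box$

\section{Sample Complexities of APPopt}\label{Sec5}

Let $\alpha\ge\alpha_0$, and fix a target accuracy $r$ with
\begin{equation}\label{eq:r}
\max\{10T^{-1/2},\ \alpha/T\}\le r\le\alpha^{-1/2}.
\end{equation}
This forces $T\ge\alpha^{3/2}$. Put $\sigma=c_1\min\{\alpha,r^{-2/3}\}$. APPopt consists of the following two stages.
\begin{description}
\item[Stage I] Take any $u_0=y_0\in X_0$, and let $v_0$ be the mean of $G(u_0,\xi)$ over $\lceil\alpha\rceil$ samples. Run a stage with
$$
b=\Big\lceil\frac1{r\sqrt\alpha}\Big\rceil,\qquad K=\lceil\alpha b\rceil,\qquad \theta=\sqrt{4\rho/A},\qquad a=\sigma/K .
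$$
\item[Stage II] Draw $R$ uniformly from $\{0,\ldots,K-1\}$, independently of Stage I. Let $T_2$ be the remaining budget. Run a stage from $(u_R,y_R,v_R)$ with $\theta=1$ and $a=0$, using $K'=\lfloor\alpha/(128\rho)\rfloor$ blocks of length $b'=\lfloor T_2/(3K'-2)\rfloor$.
\end{description}
A stage makes $(3K-2)b$ evaluations, at most $3b$ of them at the points of any one block. Stage I uses at most $\lceil\alpha\rceil+24/r^2\le T/2$ evaluations. By the choice of $\alpha_0$, it follows that $K'\ge1$, $b'\ge1$ and $cT/\alpha\le b'\le CT/\alpha$. Fewer than $3K'$ evaluations are left over, and we spend them at the initial point. These evaluations and the initial $\lceil\alpha\rceil$ ones receive the multiplier $0$.

In either stage, put $d_k=y_k-u_k$ and
$$
\Gamma_k=\max_{w\in X_0}\big\{\Phi_k(u_k)-\Phi_k(w)-4\rho\|w-u_k\|^2\big\}.
$$

\begin{proposition}\label{prop:I}
In Stage I, the sum $X=\sum_{k<K}\E\|u_{k+1}-y_k\|^2$ satisfies $\alpha X\le C$. Moreover
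$$
\E\|e_R\|\le C/\sigma,\qquad \alpha\,\E\|d_R\|^2\le Cr,\qquad \E\,\Gamma_R\le Cr .
$$
\end{proposition}
{\bf Proof}. Put
$$
Y=\sum_{k\le K}\E\|d_k\|^2,\qquad \Omega=\sum_{k<K}\omega_k,\qquad V=\E\|e_0\|^2+\sum_{k<K}\E\|\Delta_k\|^2 .
$$
By (\ref{eq:A}), $\theta<1$ and $A\theta\ge\sqrt{\rho\alpha}\ge\rho$. Since $d_{k+1}=(1-\theta)(y_k^+-u_k)$, we have
$$
A\|u_k-y_k^+\|^2\ge(A+\rho+A\theta)\|d_{k+1}\|^2 .
$$
Also $d_0=0$, $\Phi_0(u_0)\le f(u_0)+\Lambda\nu_g$, and $\Phi_k\ge f(u_0)-\kappa_fD_0$ on $X_0$. Summing (\ref{eq:round}) with $w=u_k$ therefore gives
\begin{equation}\label{eq:energy}
\frac\alpha4X+\frac{A\theta}2Y\le C+\Omega .
\end{equation}

From $\E\|e_{k+1}\|^2\le(1-a)\E\|e_k\|^2+\E\|\Delta_k\|^2$ we get $a\sum_{k<K}\E\|e_k\|^2\le V$. As $aK=\sigma$, the Cauchy--Schwarz inequality gives
$$
\Omega\le\Lambda\sqrt{\sigma V}+\tfrac12\sigma V\le\tfrac12\Lambda^2+\sigma V .
$$
The parameters satisfy $\sigma/b\le c_1\sqrt\alpha$ and $\sigma Ka^2/b\le\sigma^3r^2\le1$. Using (\ref{eq:noise}), the identity $y_{k+1}-y_k=d_{k+1}+(u_{k+1}-y_k)$ and the definition of $c_1$, we obtain
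$$
\sigma V\le3\nu_g^2+4c_1p\kappa_g^2\sqrt\alpha\,(X+Y)\le3\nu_g^2+\frac\alpha8X+\frac{A\theta}4Y .
$$
Together with (\ref{eq:energy}), this yields
\begin{equation}\label{eq:allbounded}
\alpha X+\sqrt\alpha\,Y+\Omega+\sigma V\le C .
\end{equation}
Hence $\E\|e_R\|^2\le V/\sigma\le C/\sigma^2$ and $\alpha\E\|d_R\|^2\le\alpha Y/K\le Cr$.

It remains to bound $\Gamma_R$. Define
$$
z_k=u_k+\frac{d_k}\theta,\qquad z_k^+=z_k+\frac{y_k^+-y_k}\theta,\qquad M_k=\min_{w\in X_0}\{\Phi_k(w)+2\rho\|w-z_k\|^2\},
$$
and let $w_k$ attain the minimum. Apply (\ref{eq:round}) with $w=u_k+\theta(w_k-u_k)$. Then $w-y_k=\theta(w_k-z_k)$ and $w-y_k^+=\theta(w_k-z_k^+)$. Since $A\theta^2=4\rho$ and $\Phi_k$ is $\rho$-weakly convex,
\begin{align*}
\E\big[\Phi_{k+1}(u_{k+1})+2\rho\|w_k-z_k^+\|^2\big]
&\le\E\Big[(1-\theta)\Phi_k(u_k)+\theta\Phi_k(w_k)+\frac{\rho\theta}2\|w_k-u_k\|^2\Big]\\
&\quad+\Big(2\rho+\frac{\rho\theta}2\Big)\E\|w_k-z_k\|^2+\omega_k+\frac C{\alpha b}.
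\end{align*}
Step 2 gives $z_{k+1}=z_k^++u_{k+1}-y_k^+$. By the first claim of Lemma \ref{lem:round} and Young's inequality,
\begin{align*}
\E M_{k+1}&\le\E\big[\Phi_k(w_k)+2\rho\|w_k-z_{k+1}\|^2\big]+\omega_k\\
&\le\E\Big[\Phi_k(w_k)+2\rho\|w_k-z_k^+\|^2+\frac{\rho\theta}2\|w_k-z_k\|^2\Big]+\omega_k+\frac C\theta B_k,
\end{align*}
where $B_k=\E\|u_{k+1}-y_k\|^2+\E\|y_k^+-y_k\|^2$. Add the last two displays, and use
$$
\|w_k-u_k\|^2\le2\|w_k-z_k\|^2+\frac{2\|d_k\|^2}{\theta^2},\qquad \Gamma_k\le\Phi_k(u_k)-M_k+\frac{4\rho\|d_k\|^2}{\theta^2}.
$$
With $P_k=\E[\Phi_k(u_k)+M_k]$, the result is
$$
\theta\,\E\Gamma_k\le P_k-P_{k+1}+\frac{5\rho}\theta\E\|d_k\|^2+\frac C\theta B_k+2\omega_k+\frac C{\alpha b}.
$$
We have $P_0-P_K\le C$ and $1/\theta\le C\sqrt\alpha$. By (\ref{eq:cost}) and (\ref{eq:allbounded}), $\sum_{k<K}B_k\le C/\alpha$. Summing and using (\ref{eq:allbounded}) again, we get $\theta\sum_{k<K}\E\Gamma_k\le C$. Thus $\E\Gamma_R\le C/(K\theta)\le Cr$. \hfill$\Box$

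\medskip
We now show that Stage II moves very little. Its blocks are numbered from $0$ again.

\begin{proposition}\label{prop:II}
In Stage II, the sum $X'=\sum_{k<K'}\E\|u_{k+1}-y_k\|^2$ satisfies $\alpha X'\le Cr$. Moreover $\E\|e_k\|\le C/\sigma$ for all $k<K'$.
\end{proposition}
{\bf Proof}. Here $y_{k+1}=u_{k+1}$, and $(e_k)$ is a martingale. Put $V'=\sum_{k<K'}\E\|\Delta_k\|^2$. By (\ref{eq:noise}), $V'\le2p\kappa_g^2X'/b'$. Summing (\ref{eq:round}) with $w=u_k$ gives
$$
\frac\alpha4X'\le\E[\Phi_0(u_0)-\Phi_{K'}(u_{K'})]+\alpha\E\|d_0\|^2+\frac\sigma2V'+\frac C{b'} .
$$
Since $u_{K'}-u_0=d_0+\sum_k(u_{k+1}-y_k)$, the definition of $\Gamma_0$ yields
\begin{align*}
\E[\Phi_0(u_0)-\Phi_{K'}(u_{K'})]&\le\E\big[\Gamma_0+4\rho\|u_{K'}-u_0\|^2+\Lambda\|e_{K'}-e_0\|\big]\\
&\le\E\Gamma_0+8\rho\E\|d_0\|^2+8\rho K'X'+\Lambda\sqrt{V'} .
\end{align*}
Each of $\frac\sigma2V'$ and $8\rho K'X'$ is at most $\frac\alpha{16}X'$, and $\Lambda\sqrt{V'}\le\frac\alpha{16}X'+C/b'$. Proposition \ref{prop:I} bounds the initial state, and $1/b'\le C\alpha/T\le Cr$. Hence $\alpha X'\le Cr$. Consequently $V'\le Cr^2$, and $\E\|e_k\|\le\E\|e_0\|+\sqrt{V'}\le C/\sigma$. \hfill$\Box$

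\begin{theorem}\label{th:upper}
Let $\alpha_0\le\alpha\le T^{2/3}$. On every problem in ${\cal P}$, APPopt with $r=\alpha^{1/4}T^{-1/2}$ makes $T$ evaluations, uses each sample at no more than two points, and satisfies
$$
{\cal S}_\alpha\le C\,\frac{\alpha^{1/4}}{\sqrt T},\qquad {\cal V}\le C\Big(\frac1\alpha+\frac{\alpha^{1/6}}{T^{1/3}}\Big).
$$
\end{theorem}
{\bf Proof}. This value of $r$ satisfies (\ref{eq:r}). By (\ref{eq:cost}) and Propositions \ref{prop:I} and \ref{prop:II}, the contributions of the two stages to $\sum_t\E s_\alpha(x^t,\lambda^t)^2$ are at most
\begin{equation}\label{eq:totals}
C(\alpha^2bX+K)\le C\sqrt\alpha/r\qquad\mbox{and}\qquad C(\alpha^2b'X'+K')\le CTr .
\end{equation}
These bounds allow for $3b$ and $3b'$ evaluations per block, respectively. The initial and leftover evaluations contribute at most $C\alpha\le CTr$. Since $\sqrt\alpha/r=Tr$, we get ${\cal S}_\alpha\le Cr$.

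The same estimates bound the sum of the terms $\E s_\alpha(\bar y_k,\lambda_k)^2$ in Lemma \ref{lem:viol}. The two propositions bound the average of $\E\|e_k\|$ in each stage. Hence ${\cal V}\le C(\sigma^{-1}+r)\le C(\alpha^{-1}+r^{2/3})$. \hfill$\Box$

\medskip
Theorems \ref{th:lower} and \ref{th:upper} determine the exponent for the parameter used in \cite{Zhang2026}.

\begin{corollary}\label{cor:main}
Fix $\beta>0$ and let $\alpha=\beta T^{1/4}$. For all sufficiently large $T$, with constants that also depend on $\beta$,
$$
\frac{c\,T^{-7/16}}{\sqrt{\log T}}\le\inf\ \sup_{\cal P}\ {\cal S}_\alpha\le C\,T^{-7/16},
$$
where the infimum is over first-order methods with budget $T$. APPopt achieves the upper bound together with ${\cal V}\le CT^{-1/4}$.
\end{corollary}

\begin{remark}\label{rem:sep}
{\rm For $\alpha_0\le\alpha\le T^{1/2}$, the choice $r=10T^{-1/2}$ also satisfies (\ref{eq:r}). Stage II makes at least $cT$ evaluations. By the second bound in (\ref{eq:totals}), a pair drawn uniformly from them has $\E s_\alpha^2\le CT^{-1/2}$. The factor $\alpha^{1/4}$ in Theorem \ref{th:lower} is therefore the price of judging a method at every point that it evaluates.}
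\end{remark}

\section{Conclusion}\label{Sec6}

Under (A1)--(A7), and for $\alpha_0\le\alpha\le(T/\log T)^{2/3}$, the best dimension-free rate of the averaged Moreau criterion is $\alpha^{1/4}T^{-1/2}$, up to a factor $\sqrt{\log T}$. For the envelope parameter used in the analysis of PMQSopt, the optimal exponent is $7/16$. The obstruction is present without noise and without active constraints.

Several questions remain. The logarithmic gap comes from the dyadic weights of Lemma \ref{lem:weights}, and we do not know whether it can be closed. We give no upper bound for $\alpha>T^{2/3}$, and we do not claim that the rate for ${\cal V}$ is optimal. Finally, APPopt evaluates some samples twice and its guarantees hold in expectation. It would be useful to reach the exponent $7/16$ with high probability and one new sample per step, while still controlling the constraint violation.

\end{document}
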